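# A delayed weighted gradient method without the symmetry assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Oviedo's delayed weighted gradient method (DWGM) solves a symmetric positive definite system of condition number $\kappa$ with R-linear factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We extend this result to real matrices with positive definite symmetric part. The target is the conformal factor $\gamma$ of the numerical range, which equals the factor above in the symmetric case and is worst-case optimal for Krylov methods. DWGM itself does not attain $\gamma$, so we add $J$ delayed averages with prescribed weights. The resulting method is deterministic, uses one product with the matrix per iteration and none with its transpose, needs no enclosure of the numerical range, and reproduces DWGM on symmetric problems. In exact arithmetic, for $0<\varepsilon\le1/2$ and a suitable $J=O(\varepsilon^{-2}\log^2\frac{2}{1-\gamma})$, its relative residual after $k$ iterations is at most $C\varepsilon^{-1}(\gamma+\varepsilon(1-\gamma))^k$, where $C$ is an absolute constant. The bound survives small persistent relative errors in the search directions.

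**Keywords** Gradient methods · Linear systems · Numerical range · Limited memory

**Mathematics Subject Classification** 65F10 · 90C20 · 90C52 · 15A60

## 1 Introduction

We study the linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad A+A^\top \text{ positive definite}, \tag{1}$$

and write $g_k=Ax_k-b$ for the residual of an iterate $x_k$. Norms are Euclidean and arithmetic is exact. When $A$ is symmetric positive definite (SPD), $g_k$ is the gradient at $x_k$ of

$$f(x)=\tfrac12x^\top Ax-x^\top b. \tag{2}$$

Nonsymmetric systems also arise from (2). With a right preconditioner $P$, the gradients of $f$ are the residuals of a system with matrix $AP$.

For SPD matrices with condition number $\kappa$, Oviedo [1] introduced the delayed weighted gradient method (DWGM). His Theorem 1 asserts that $g_k\to0$ Q-linearly with factor

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This statement needs a correction. The Kantorovich argument in [1] gives the Q-factor $(\kappa-1)/(\kappa+1)$, and Table 1 of [1] contains a step with ratio $0.769$ although $\rho<0.635$ there. The factor $\rho$ is valid in the R-linear sense, as follows from the work of Andreani and Raydan [2]. Since $\rho$ is optimal among Krylov methods, we improve the theorem by weakening its hypotheses.

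Our aim is to remove symmetry. We extend DWGM in a way that leaves its iterates unchanged on SPD matrices. We prove that on every problem (1) the extension converges with a factor arbitrarily close to the optimal factor $\gamma$ of the numerical range. For a fixed relative loss in $1-\gamma$, it stores $O(\log^2\frac2{1-\gamma})$ vectors. The standard bound for restarted GMRES requires on the order of $1/(1-\gamma)$ vectors to give the same rate. Our theorem also allows inexact gradient directions, at an error level whose order is optimal for (2).

Section 2 reviews earlier work. Section 3 contains the method and its analysis. Section 4 makes the rate explicit and compares it with other guarantees, and Section 5 concludes.

## 2 The delayed weighted gradient method and related methods

Starting from $x_{-1}=x_0$, DWGM computes

$$y_k=x_k-\alpha_kg_k,\qquad x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1}), \tag{3}$$

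where $\alpha_k$ and $\beta_k$ minimize the residual norm on the respective lines. For SPD $A$, the iterate $x_k$ minimizes $\|Ax-b\|$ over $x_0+\mathcal K_k$, where $\mathcal K_k=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$ [2]. Chebyshev polynomials then give

$$\|g_k\|\le 2\rho^k\|g_0\|. \tag{4}$$

Later papers place DWGM in a family containing the conjugate gradient method [3] and extend it to strongly convex functions [4]. All of these results concern symmetric matrices or Hessians.

Without symmetry, the spectral interval is replaced by the numerical range $W(A)=\{y^*Ay: y\in\mathbb C^n,\ \|y\|=1\}$. Call $\Omega\subset\{\operatorname{Re}\lambda>0\}$ *admissible* if it is compact, convex, symmetric about the real axis, and not a single point. For (1), $W(A)$ is admissible unless $A$ is a multiple of $I$, a trivial case that we exclude.

Let $\mathbb D$ be the open unit disc. Let $\Psi$ map $\mathbb D$ conformally onto the complement of $\Omega$ in the Riemann sphere, with $\Psi(z)=-c/z+O(1)$ at $0$ and $c>0$. By symmetry, $\Psi$ maps $(0,1)$ onto $(-\infty,\min\operatorname{Re}\Omega)$. Define $\gamma=\gamma(\Omega)\in(0,1)$ by

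$$\Psi(\gamma)=0. \tag{5}$$

For $\Omega=[\mu,L]$ we have $\Psi(z)=\frac{L+\mu}2-\frac{L-\mu}4(z+z^{-1})$, so $\gamma=\rho$ with $\kappa=L/\mu$.

The closest earlier result is due to Beckermann [5]: if $W(A)\subset\Omega$, then full GMRES satisfies $\|g_k\|\le(2+\gamma)\gamma^k\|g_0\|$. GMRES stores one vector per iteration, and exact Krylov optimality is in general incompatible with short recurrences [6]. The usual ways of saving memory each have a cost.

- The classical bounds for truncated and restarted minimal residual methods are those of a single gradient step [7].
- Chebyshev and Faber iterations need an enclosing region, which is given or estimated during the run [8, 9].
- Sketching with a second pass [10, 11] uses few long vectors, but it is randomized, doubles the number of products, and stores on the order of $k^2$ scalars.

We know of no earlier deterministic method that is proved to approach $\gamma$ with polylogarithmic storage and without an enclosure.

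Several ideas below are borrowed. Searching along accumulated gradients goes back to Nemirovski; see [12, 13]. Several momentum time scales are combined in [14]. Exponentially weighted quadratic inequalities are a standard tool for proving linear rates [15], and geometrically clustered nodes come from Newman [16]. Inequality (10) is classical and also underlies [5]. Inexact directions were analyzed for the Chebyshev iteration in [17] and for conjugate gradients in [18].

## 3 A two-step method with several weights

The correction in (3) averages a new point with the iterate two indices earlier. We keep several averages of this form. Fix integers $p\ge1$ and $J\ge0$, and put

$$\zeta_j=1-e^{-j/p},\qquad \beta_k^j=\Big(\sum_{0\le i\le k/2}\zeta_j^{2i}\Big)^{-1},\qquad 0\le j\le J,$$

with $0^0=1$. For any sequence of vectors $\{y_k\}$, set $y^j_{-2}=y^j_{-1}=y_0$ and

$$y_k^j=y_{k-2}^j+\beta_k^j(y_k-y_{k-2}^j)=\beta_k^j\sum_{0\le i\le k/2}\zeta_j^{2i}\,y_{k-2i},\qquad k\ge0. \tag{6}$$

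In particular, $y_k^0=y_k$.

> **Algorithm 1** DWGM with several weights
>
> **Require:** $A$, $b$, $x_0$, $p$, $J$. For $k=0,1,\dots$:
>
> 1. Take $d_k=g_k$, or an approximation of it, and compute $w_k=Ad_k$.
> 2. Update $x_k^j,\ g_k^j,\ d_k^j,\ w_k^j$ by (6) for $0\le j\le J$.
> 3. Let $x_{k+1}$ minimize $\|Ax-b\|$ over
> $$X_k=\operatorname{aff}\{x_k^j,x_{k-1}^j:0\le j\le J\}+\operatorname{span}\{d_k^j,d_{k-1}^j:0\le j\le J\}.$$

Since $g_k^j=Ax_k^j-b$ and $w_k^j=Ad_k^j$, step 3 yields $x_{k+1}$ and $g_{k+1}$ without another product. It is a least squares problem with at most $4J+3$ unknowns, and $x_{k+1}$ is unique because $A$ is nonsingular. For $J\ge1$, an iteration costs one product with $A$ and $O(nJ^2)$ further operations, and $O(J)$ vectors are stored.

**Example 1** The original recurrence (3) does not attain $\gamma$. Identify $\mathbb R^2$ with $\mathbb C$, let $A$ be multiplication by $\mu+\mathrm i$ with $\mu>0$, and let $g_0\neq0$. Then $W(A)=\mu+\mathrm i[-1,1]$ and $\gamma=\sqrt{1+\mu^2}-\mu$.

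The residual at $y_k$ in (3) is $\chi g_k$, where $\chi=1/(1+\mathrm i\mu)$. The point $g_{k+1}$ is the projection of $0$ onto the line through $g_{k-1}$ and $\chi g_k$. In terms of $s_k=g_{k-1}/g_k$, this means

$$\operatorname{Re}(\chi s_{k+1})=1,\qquad \operatorname{Re}(s_ks_{k+1})=1.$$

Starting from $s_0=1$, these equations have the unique solutions $s_1=1+\mathrm i\mu$, $s_2=1+\mu^2/2+\mathrm i\mu/2$ and $s_3=s_1$. Therefore

$$\|g_{2k}\|=\big(1+\tfrac14\mu^2(3+\mu^2)^2\big)^{-k/2}\|g_0\|.$$

The factor of DWGM is $1-\frac9{16}\mu^2+O(\mu^4)$, whereas $\gamma=1-\mu+O(\mu^2)$.

The analysis of Algorithm 1 begins with its elementary properties.

**Lemma 1** *Let Algorithm 1 be applied to (1).*

*(i) The sequence $\{\|g_k\|\}$ is nonincreasing, and the polynomials*

$$P_k(\zeta)=\sum_{l=1}^k\zeta^{l-1}g_k^\top(g_{k-l}-g_k),\qquad Q_k(\zeta)=\sum_{l=1}^k\zeta^{l-1}g_k^\top w_{k-l}$$

*vanish at $\pm\zeta_0,\dots,\pm\zeta_J$.*

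*(ii) If $d_k=g_k$ for all $k$, then $x_k\in x_0+\mathcal K_k$, and $g_k\to0$ Q-linearly with factor at most $\min_\alpha\|I-\alpha A\|<1$.*

*(iii) If in addition $A$ is symmetric, then the iterates are those of DWGM, for all $p$ and $J$.*

*Proof* Monotonicity follows from $x_k\in X_k$. Optimality of $x_k$ on $X_{k-1}$ gives $g_k^\top(g_i^j-g_k)=0$ and $g_k^\top w_i^j=0$ for $i=k-1,k-2$. By (6), the case $i=k-1$ says that the terms with odd $l$ sum to zero in both $P_k(\pm\zeta_j)$ and $Q_k(\pm\zeta_j)$. The case $i=k-2$ says the same for even $l$. This proves (i).

If $d_k=g_k$, induction gives $X_k\subset x_0+\mathcal K_{k+1}$. Moreover $x_k-\alpha g_k\in X_k$ for all $\alpha$, and $\|I-\alpha A\|<1$ for small $\alpha>0$. This proves (ii).

For (iii), suppose the two methods agree up to index $k$. The next DWGM iterate lies in $X_k$. By [2] it minimizes the residual norm over the larger set $x_0+\mathcal K_{k+1}$, so it equals $x_{k+1}$. □

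For full GMRES, $P_k$ and $Q_k$ vanish identically. The next lemma shows that our few zeros make them very small near a real segment.

**Lemma 2** *Let $\tau,\Delta>0$ with $\tau+\Delta\le\zeta_J$, and let $q=\lfloor p\Delta/(4(1-\tau))\rfloor$. If a polynomial $P$ vanishes at $\pm\zeta_0,\dots,\pm\zeta_J$, then*

$$|P(\zeta)|\le2^{-q}\max_{|z|\le\tau+\Delta}|P(z)|\qquad\text{whenever }\operatorname{dist}(\zeta,[-\tau,\tau])\le\Delta/8.$$

*Proof* By symmetry, assume $|\zeta-t|\le\Delta/8$ with $t\in[0,\tau]$. Put $D=\tau+\Delta-t\ge\Delta$. The map $s\mapsto-p\ln(1-s)$ sends $\zeta_j$ to $j$. It sends $[t,t+D/4]$ to a subinterval of $[0,J]$ of length at least

$$\frac{pD}{4(1-t)}\ge\frac{p\Delta}{4(1-\tau)}.$$

Hence $[t,t+D/4]$ contains $q$ distinct nodes. Divide $P$ by the corresponding linear factors and apply the maximum principle on $|z-t|\le D$, a disc contained in $|z|\le\tau+\Delta$. Each factor has modulus at least $3D/4$ on the boundary and at most $3D/8$ at $\zeta$. □

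We now construct two functions that certify the rate. They must be analytic off two real rays, so that Lemma 2 can be used. From here on, $C$ denotes positive absolute constants whose values may change.

**Lemma 3** *Let $\Omega$ be admissible and $0<\varepsilon\le1/2$. Put*

$$\gamma=\gamma(\Omega),\qquad \mu=\min\operatorname{Re}\Omega,\qquad R=\max_{\lambda\in\Omega}|\lambda-\mu|,\qquad B=\frac{1-\gamma^2}{2\gamma}.$$

*Then $\mu\le R/\gamma$. Moreover, there are $\tau\in(\gamma,\gamma+\varepsilon(1-\gamma)/2]$ and functions $U,V$, analytic in $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$ and with real Taylor coefficients $U_l,V_l$ at $0$, such that:*

*(a) $V_0=0$, and $\operatorname{Re}(U(z)+\lambda V(z))\ge0$ for $z\in\mathbb D$ and $\lambda\in\Omega$;*

*(b) $\eta:=-U(\tau)\ge\varepsilon B/C$;*

*(c) $\big|\sum_{l\ge0}U_l(\tau/\theta)^l\theta^{|l-i|}\big|\le CB$ for $\tau<\theta<1$ and integers $i\ge0$;*

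*(d) $R|V(z)|\le C/(1-|z|)$ for $z\in\mathbb D$;*

*(e) $\gamma|U(\tau/\zeta)|+R|V(\tau/\zeta)|\le e^{C/\varepsilon}/\delta$ if $\operatorname{dist}(\zeta,[-\tau,\tau])=\delta\in(0,1]$.*

*Proof* *Step 1: consequences of the Schwarz lemma.* Symmetry and convexity give $\mu\in\Omega$. Choose $\omega\in\Omega$ with $|\omega-\mu|=R$. The function $z\mapsto\Psi^{-1}(\mu-R/z)$ maps $\mathbb D$ into itself and fixes $0$. Its derivative there is $c/R$, and it sends $R/\mu$ to $\gamma$ if $R<\mu$. In all cases, therefore,

$$c\le R,\qquad \mu/R\le1/\gamma. \tag{7}$$

The Schwarz–Pick lemma for $\Psi^{-1}$ on the half-plane $\operatorname{Re}\lambda<\mu$, applied at $\lambda=0$, gives

$$\mu/\Psi'(\gamma)\le(1-\gamma^2)/2. \tag{8}$$

Define analytic functions on $\mathbb D$ by

$$v(z)=\frac1{z\Psi'(z)},\qquad u=-\Psi v,\qquad M_\lambda=u+\lambda v. \tag{9}$$

Both $u$ and $v$ are real on $(-1,1)$, and $M_\lambda(0)=1$. For $\lambda\in\Omega$ and $s\ge1$, convexity shows that $z\mapsto\Psi^{-1}(\lambda+s(\Psi(z)-\lambda))$ is a self-map of $\mathbb D$ fixing $0$. Its modulus is at most $|z|$, with equality at $s=1$. Differentiating in $s$ gives

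$$\operatorname{Re}M_\lambda\ge0\quad\text{in }\mathbb D,\qquad\lambda\in\Omega. \tag{10}$$

We will use the representations

$$v=\frac{M_\omega-M_\mu}{\omega-\mu},\qquad u=M_\mu-\mu\,\frac{M_\omega-M_\mu}{\omega-\mu}. \tag{11}$$

*Step 2: estimates in a strip.* Substitute $z=\tanh(t/2)$, and from now on regard $u,v,M_\lambda$ as functions of $t$ in the strip $|\operatorname{Im}t|<\pi/2$. Let $t_0$ correspond to $z=\gamma$. From (8) and (9),

$$v(0)=0,\quad v'(0)=\frac1{2c},\quad u(t_0)=0,\quad u'(t_0)=-B,\quad 0<M_\mu(t_0)\le B. \tag{12}$$

Carathéodory's inequality states that if $\varphi=\sum\varphi_lz^l$ has nonnegative real part in $\mathbb D$, then $|\varphi_l|\le2\operatorname{Re}\varphi_0$ for $l\ge1$. In particular,

$$|\varphi(z)|\le2|\varphi(0)|/(1-|z|). \tag{13}$$

Apply it to $\varphi(z)=M_\lambda(t+2\operatorname{artanh}z)$, with $t$ real and $\lambda\in\Omega$. Here $\varphi_1=2M_\lambda'(t)$ and $\varphi_2=2M_\lambda''(t)$. Thus, for real $s$ and $t$,

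$$|M_\lambda'(t)|,\ |M_\lambda''(t)|\le|M_\lambda(t)|,\qquad|M_\lambda(t+s)|\le e^{|s|}|M_\lambda(t)|. \tag{14}$$

By (13) and (14), $M_\lambda$ grows at most exponentially in each closed substrip. On the real axis, (7), (11) and (14) give

$$\gamma|u(t)|+R|v(t)|\le5e^{|t|},\qquad|v''(t)|\le2e^{|t|}/c. \tag{15}$$

They also give $|u''|\le\Lambda$, where $\Lambda=(1+\mu/R)|M_\mu|+(\mu/R)|M_\omega|$. Since $M_\lambda(t_0)=\lambda v(t_0)$ and $|\omega|\le\mu+R$,

$$\Lambda(t_0)\le2(1+\mu/R)M_\mu(t_0)\le4M_\mu(t_0)/\gamma.$$

If $\gamma\ge1/3$, this is at most $12B$ by (12). If $\gamma<1/3$, then $M_\mu(t_0)\le e^{t_0}\le2$ and $B\ge4/(9\gamma)$, so it is at most $18B$. Hence

$$\Lambda(t_0+t)\le20Be^{|t|},\qquad t\in\mathbb R. \tag{16}$$

Taylor's formula now yields, for real $t$,

$$\Big|v(t)-\frac t{2c}\Big|\le\frac{t^2e^{|t|}}c,\qquad|u(t_0+t)+Bt|\le10Bt^2e^{|t|}. \tag{17}$$

*Step 3: smoothing.* Let $Y$ be a centered Gaussian variable of variance $h\le1$. Define the entire function

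$$u_h(t)=(2\pi h)^{-1/2}\int_{\mathbb R}u(s)e^{-(t-s)^2/(2h)}\,ds,$$

and define $v_h$ likewise. For $t$ in the strip, a shift of the contour gives $u_h(t)=\mathbb E\,u(t+Y)$, and similarly for $v_h$. By (10), $\operatorname{Re}(u_h+\lambda v_h)\ge0$ in the strip for all $\lambda\in\Omega$.

Fix an absolute constant $C_1\ge1$ such that $\mathbb E[(t+Y)^2e^{|t+Y|}]\le C_1h$ for all real $t$ with $|t|\le\sqrt h\le1$. Take $h=\varepsilon/(121C_1^2)$, so that $11C_1h\le\sqrt h$. By (17),

$$v_h(-2C_1h)\le0\le v_h(2C_1h),\qquad u_h(t_1)\le-C_1hB,\quad\text{where }t_1=t_0+11C_1h.$$

Choose a real zero $a$ of $v_h$ with $|a|\le2C_1h$. Using the principal logarithm, set

$$U(z)=u_h\Big(a+\log\frac{1+z}{1-z}\Big),\quad V(z)=v_h\Big(a+\log\frac{1+z}{1-z}\Big),\quad\tau=\tanh\frac{t_1-a}2.$$

Then (a) and (b) hold, and

$$0<\tau-\gamma\le13C_1h(1-\gamma^2)/2\le\varepsilon(1-\gamma)/2.$$

*Step 4: the remaining bounds.* The identities (11) remain true with $U$, $V$ and $U+\lambda V$ in place of $u$, $v$ and $M_\lambda$.

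Let $\pi_\theta$ be the Poisson probability measure on the unit circle, so that $\int z^l\,d\pi_\theta=\theta^{|l|}$. For $\lambda\in\Omega$ and $\varphi(z)=(U+\lambda V)(\tau z/\theta)$,

$$\sum_{l\ge0}\varphi_l\theta^{|l-i|}=\int 2(\operatorname{Re}\varphi)z^{-i}\,d\pi_\theta-\overline{\varphi(\theta)}\,\theta^i.$$

Since $\operatorname{Re}\varphi\ge0$, the modulus of this sum is at most $3|\varphi(\theta)|\le3\,\mathbb E|M_\lambda(t_1+Y)|$. By (11) and (16), the sum in (c) has modulus at most $3\,\mathbb E\Lambda(t_1+Y)\le CB$.

Next, $|(U+\lambda V)(0)|\le\mathbb Ee^{|a+Y|}\le C$ for $\lambda\in\Omega$. So (d) follows from (11) and (13).

Finally, for $\zeta$ as in (e), the number $t=\log\frac{\zeta+\tau}{\zeta-\tau}$ satisfies $|\operatorname{Im}t|<\pi$ and $e^{|\operatorname{Re}t|}\le3/\delta$. Taking moduli in the integrals that define $u_h$ and $v_h$, and using (15), we obtain

$$\gamma|u_h(a+t)|+R|v_h(a+t)|\le5e^{\pi^2/(2h)}\,\mathbb Ee^{|a+\operatorname{Re}t+Y|}\le e^{C/\varepsilon}/\delta.\qquad\square$$

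These three lemmas give the main result.

**Theorem 1** *There is an absolute constant $C_0\ge2$ with the following property. Let $A$ be a real matrix whose numerical range lies in an admissible set $\Omega$. Let $\gamma=\gamma(\Omega)$, $\ell=\ln\frac2{1-\gamma}$ and $0<\varepsilon\le1/2$. Run Algorithm 1 with*

$$p\ge\frac{C_0}\varepsilon\Big(\ell+\frac1\varepsilon\Big),\qquad J\ge p\,\ell, \tag{18}$$

*and with $d_k=g_k$ or, more generally, with any directions satisfying*

$$\|A(d_k-g_k)\|\le\nu\|g_k\|,\qquad\nu=\frac{\varepsilon^2(1-\gamma)^2\operatorname{diam}\Omega}{C_0\,\gamma}. \tag{19}$$

*Then, for every $x_0$ and every $m\ge0$,*

$$\|g_m\|\le\frac{C_0}\varepsilon\big(\gamma+\varepsilon(1-\gamma)\big)^m\|g_0\|. \tag{20}$$

*Proof* We use the notation of Lemma 3. The constants $C$ below do not depend on $C_0$. Put

$$\theta=\gamma+\varepsilon(1-\gamma),\qquad r=\frac\tau\theta,\qquad\Delta=\frac{\theta-\tau}2,\qquad E=\sum_{k=0}^m\theta^{-2k}\|g_k\|^2.$$

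By Lemma 3,

$$\Delta\ge\frac{\varepsilon(1-\gamma)}4,\qquad1-r\ge2\Delta,\qquad\eta\ge\frac{\varepsilon(1-\gamma)}{C\gamma}. \tag{21}$$

*Step 1: an energy inequality.* Let

$$G(z)=\sum_{k=0}^m\theta^{-k}g_kz^k,\qquad Z(z)=\sum_{k=0}^m\theta^{-k}(Ag_k-w_k)z^k.$$

Since $W(A)\subset\Omega$, property (a) gives

$$\operatorname{Re}\,G(z)^*\big(U(rz)I+V(rz)A\big)G(z)\ge0\qquad\text{for }|z|=1.$$

The mean of the left side over the unit circle is

$$\sum_{k=0}^m\theta^{-2k}\sum_{l=0}^k\tau^l\big(U_l\,g_k^\top g_{k-l}+V_l\,g_k^\top Ag_{k-l}\big).$$

As $V_0=0$, we can write the resulting inequality as

$$0\le\sum_{k=0}^m\theta^{-2k}\big(S_k\|g_k\|^2+e_k\big)+\xi. \tag{22}$$

Here $\xi$ is the mean of $V(rz)G(z)^*Z(z)$ over the circle, and

$$S_k=\sum_{l=0}^kU_l\tau^l,\qquad e_k=\sum_{l=1}^k\tau^l\big(U_l\,g_k^\top(g_{k-l}-g_k)+V_l\,g_k^\top w_{k-l}\big).$$

*Step 2: the error terms.* Parseval's identity, the Cauchy–Schwarz inequality, (d), (19), (21) and $\operatorname{diam}\Omega\le2R$ give

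$$|\xi|\le\frac{C\nu E}{R(1-r)}\le\frac{C\varepsilon(1-\gamma)}{C_0\gamma}\,E\le\frac\eta4E, \tag{23}$$

provided that $C_0$ is large enough.

Let $\Gamma$ be the positively oriented curve at distance $\Delta/8$ from $[-\tau,\tau]$. Its length is less than $2\pi$. Expansion at infinity shows that

$$e_k=\frac1{2\pi\mathrm i}\int_\Gamma\big(U(\tau/\zeta)P_k(\zeta)+V(\tau/\zeta)Q_k(\zeta)\big)\,d\zeta.$$

The norm of a matrix is at most twice its numerical radius, so $\|A\|\le2(\mu+R)\le4R/\gamma$. Also $\nu\le R/\gamma$, and hence $\|w_k\|\le5R\|g_k\|/\gamma$. On the disc $|\zeta|\le\tau+\Delta$ we therefore have $|P_k|\le2H_k$ and $|Q_k|\le5RH_k/\gamma$, where

$$H_k=\sum_{l=1}^k(\tau+\Delta)^{l-1}\|g_k\|\,\|g_{k-l}\|.$$

By (18), $\zeta_J\ge1-(1-\gamma)/2\ge\theta>\tau+\Delta$. By Lemma 1(i), Lemma 2 applies to $P_k$ and $Q_k$, and (21) gives $q\ge p\varepsilon/16-1$. Together with (e), this yields

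$$|e_k|\le\frac{40\cdot2^{-q}e^{C/\varepsilon}}{\gamma\Delta}\,H_k.$$

The Cauchy–Schwarz inequality, applied for each fixed $l$, gives

$$\sum_{k=0}^m\theta^{-2k}H_k\le E\sum_{l\ge1}(\tau+\Delta)^{l-1}\theta^{-l}=\frac E\Delta.$$

Using (21), we conclude that

$$\sum_{k=0}^m\theta^{-2k}|e_k|\le\frac{C\,2^{-q}e^{C/\varepsilon}}{\varepsilon^3(1-\gamma)^3}\,\eta E\le\frac\eta4E. \tag{24}$$

The last inequality holds for large $C_0$, because $q\ge C_0(\ell+1/\varepsilon)/16-1$. Combining (22)–(24),

$$0\le\sum_{k=0}^m\theta^{-2k}(S_k+\eta/2)\|g_k\|^2. \tag{25}$$

*Step 3: summation by parts.* Put $D_i=\|g_{i-1}\|^2-\|g_i\|^2$ for $1\le i\le m$, and $D_{m+1}=\|g_m\|^2$. These numbers are nonnegative, and $\|g_k\|^2=\sum_{i>k}D_i$. Let $T_i$ be the sum in (c). Since $U(\tau)=-\eta$,

$$(\theta^{-2}-1)\sum_{k<i}\theta^{-2k}S_k=\sum_{l<i}U_l\tau^l(\theta^{-2i}-\theta^{-2l})=-\eta\theta^{-2i}-\theta^{-i}T_i.$$

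Also $(\theta^{-2}-1)\sum_{k<i}\theta^{-2k}\le\theta^{-2i}$. Substituting into (25) and using (c), we get

$$\frac\eta2\sum_{i=1}^{m+1}D_i\theta^{-2i}\le CB\sum_{i=1}^{m+1}D_i\theta^{-i}\le CB\,\|g_0\|\Big(\sum_{i=1}^{m+1}D_i\theta^{-2i}\Big)^{1/2}.$$

By (b), it follows that

$$\theta^{-m-1}\|g_m\|\le\Big(\sum_{i=1}^{m+1}D_i\theta^{-2i}\Big)^{1/2}\le\frac{2CB}\eta\|g_0\|\le\frac C\varepsilon\|g_0\|.$$

This proves (20) for a sufficiently large absolute $C_0$. □

The smallest parameters allowed by (18) give $J=O(\ell^2/\varepsilon^2)$. The algorithm never uses $\Omega$, and even an upper bound on $\ell$ is unnecessary once an iteration budget is fixed.

**Corollary 1** *Given an integer $N\ge2$ and $0<\varepsilon\le1/2$, take $d_k=g_k$ and*

$$p=\big\lceil C_0\varepsilon^{-1}(\ln(2N)+\varepsilon^{-1})\big\rceil,\qquad J=\lceil p\ln(2N)\rceil.$$

*Then (20) holds with $\gamma=\gamma(W(A))$ for every problem (1) and all $m\le N$.*

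*Proof* If $1-\gamma\ge1/N$, then (18) holds. Otherwise $\gamma^m\ge(1-1/N)^N\ge1/4$, and (20) follows from $\|g_m\|\le\|g_0\|$ and $C_0/\varepsilon\ge4$. □

**Remark 1** Let $A$ be SPD with extreme eigenvalues $\mu<L$, and let $\Omega=[\mu,L]$. Then $\gamma=\rho$. With exact directions, Lemma 1(iii) recovers DWGM and the known bound (4), with no loss in $\varepsilon$. What Theorem 1 adds in this case is the tolerance (19), which becomes $\nu=4\varepsilon^2\mu/C_0$. For fixed $\varepsilon$, the order $\mu$ cannot be improved. Indeed, if $Ag_0=\mu g_0$, the directions $d_k=0$ satisfy $\|A(d_k-g_k)\|=\mu\|g_k\|$, and the iterates never move.

## 4 Explicit rates and comparisons

We first bound $\gamma$ in terms of the symmetric and skew parts of $A$.

**Proposition 1** *Suppose that the spectrum of $(A+A^\top)/2$ lies in $[\mu,L]$ with $\mu>0$, and that $\|A-A^\top\|/2\le\sigma$. Then*

$$\gamma(W(A))\le\frac{K-1}{K+1},\qquad K=\sqrt{\frac{L+2\sigma}\mu}\,\Big(1+\sqrt{\frac{8\sigma}\mu}\Big). \tag{26}$$

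*Proof* We have $W(A)\subset[\mu,L]+\mathrm i[-\sigma,\sigma]$. Since $K$ is continuous in its parameters, we may enlarge this rectangle slightly and assume that $W(A)$ lies in its interior $\mathcal R$. Put $L'=L-\mu+2\sigma$ and $a=\sqrt{\sigma/(L-\mu+\sigma)}<1$. With the principal square root, define

$$\phi(s)=\mu-L'\,\frac{s\big(\sqrt{s^2+a^2}+a\big)}{1-s^2},\qquad\operatorname{Re}s>0.$$

The boundary values of $\phi$ avoid $\mathcal R$. Indeed, $\phi(\infty)=L+2\sigma$, and at $s=\pm\mathrm iy$:

- if $0\le y\le a$, then $\operatorname{Re}\phi=\mu$;
- if $a\le y\le1/a$, then $|\operatorname{Im}\phi|=L'ay/(1+y^2)\ge L'a^2/(1+a^2)=\sigma$;
- if $y\ge1/a$, then $\operatorname{Re}\phi-\mu\ge L'(y^2-a^2)/(1+y^2)\ge L'(1-a^2)\ge L-\mu$.

Thus the range of $\phi$ meets $\mathcal R$ in a set that is both open and closed in $\mathcal R$. For real $\lambda\in(\mu,L)$, the equation $\phi(s)=\lambda$ reads

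$$(\lambda-\mu)(s^{-1}-s)+L'\big(\sqrt{s^2+a^2}+a\big)=0.$$

The left side has positive real part, because $\operatorname{Re}\sqrt{s^2+a^2}\ge\operatorname{Re}s$ and $\lambda-\mu<L'$. So $\phi$ omits $\lambda$, and therefore omits all of $\mathcal R$.

On $(0,1)$, $\phi$ runs from $\mu$ to $-\infty$, so it has a zero $s_*$. The Schwarz lemma for $z\mapsto\Psi^{-1}(\phi(\frac{1-z}{1+z}))$ gives $\gamma\le(1-s_*)/(1+s_*)$. From $\phi(s_*)=0$ we get $\mu\le(L+2\sigma)s_*^2+2L'as_*$. Since $(L'a)^2\le2\sigma(L+2\sigma)$,

$$\frac1{s_*}\le\sqrt{\frac{L+2\sigma}\mu}+\frac{2L'a}\mu\le K.\qquad\square$$

For $\sigma=0$, the bound (26) is exactly the factor of [1]. For $\sigma=O(\mu)$, we still have $K=O(\sqrt{L/\mu})$.

Table 1 compares guarantees under the hypotheses of Proposition 1. Its first row is the bound for one minimal residual step, which follows from $\|Ag\|^2\le2(L+\sigma^2/\mu)\,g^\top Ag$.

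**Table 1** Upper bounds on storage and on the number of products needed for a relative residual $\mathrm{tol}<1$. A common factor $\log(2/\mathrm{tol})$ is omitted from the last column.

| Method | Stored vectors | Products with $A$ |
|---|---|---|
| DWGM (3) | $O(1)$ | $O(L/\mu+\sigma^2/\mu^2)$ |
| Extragradient [19] | $O(1)$ | $O((L+\sigma)/\mu)$ |
| GMRES with restart length of order $K$ [5] | $O(K)$ | $O(K)$ |
| Algorithm 1 with $\varepsilon=1/2$ | $O(\log^2(2K))$ | $O(K)$ |

The factor $\gamma$ cannot be lowered, even with unlimited memory. This is a classical fact of Bernstein–Walsh type, and we include its short proof.

**Proposition 2** *For every admissible $\Omega$ and every $m$, there is a problem (1) with $W(A)\subset\Omega$ and $g_0\ne0$ such that $\|Ax-b\|\ge\gamma(\Omega)^m\|g_0\|$ for all $x\in x_0+\mathcal K_m$.*

*Proof* Let $P$ be a real polynomial of degree at most $m$ with $P(0)=1$. The function $z^mP(\Psi(z))$ is analytic in $\mathbb D$, continuous on its closure, and equal to $\gamma^m$ at $z=\gamma$. Hence

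$$\gamma^{2m}\le\int|P\circ\Psi|^2\,d\pi_\gamma.$$

The right side depends on only finitely many moments of the image of $\pi_\gamma$ under $\Psi$. By Carathéodory's convexity theorem, it equals $\sum_ic_i|P(\lambda_i)|^2$ for finitely many $\lambda_i\in\Omega$ and weights $c_i>0$ with sum $1$, all independent of $P$.

Let $A$ be block diagonal, with real $2\times2$ blocks representing multiplication by the $\lambda_i$. Let the corresponding blocks of $g_0$ have norms $\sqrt{c_i}$. Then $A$ is normal, $W(A)\subset\Omega$, and $\|P(A)g_0\|\ge\gamma^m\|g_0\|$ for every such $P$. □

## 5 Concluding remarks

The accelerated factor in Oviedo's theorem, understood R-linearly, extends from SPD matrices to all real matrices with positive definite symmetric part, up to an arbitrarily small loss. The extension uses polylogarithmically many delayed averages and leaves the iterates unchanged in the symmetric case. Example 1 shows that some modification of DWGM is necessary.

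The result is theoretical. We have not optimized $C_0$ or run floating-point experiments, and the least squares problem in step 3 can be ill conditioned. We also leave open whether fewer than order $\ell^2$ weights suffice for fixed $\varepsilon$.
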